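# Exact Characterization of the Optimal Decentralized Decay Rates of Interval Type-2 Takagi-Sugeno Large-Scale Systems with Constant Membership Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the conservatism of decentralized robust design can be removed for discrete-time interval type-2 (IT2) Takagi-Sugeno (T-S) large-scale systems. The membership grades vary arbitrarily in time between constant bounds, a disturbance acts on every state, and the inputs are unconstrained. Each local controller may be any causal function of its own state. First, the best achievable decay rate is expressed through finite-horizon min-max problems, which gives a necessary and sufficient condition for robust stabilizability. Second, a function on a parameter cube is shown to be the optimal rate of some affine family of plants with rational data if and only if it is nonnegative and upper semicomputable. Two subsystems with at most two rules suffice, although their order is very large. It follows that robust decentralized stabilizability is equivalent to the halting problem. In one fixed family with a single free coupling gain, every plant is of one of two kinds. Either a memoryless two-rule fuzzy controller achieves input-to-state stability with any desired decay rate, or every decentralized controller admits an exponentially diverging trajectory. No algorithm tells the two kinds apart. Two examples illustrate the results.

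## 1. Introduction

A large engineering process is usually operated by several controllers, each of which measures only its own part of the plant. The first question about such a process is whether these controllers can stabilize it. For a known linear time-invariant plant the answer is classical. Fixed modes settle it for linear time-invariant controllers [1], and quotient fixed modes settle it for nonlinear time-varying ones [2].

Nonlinear plants are often described by T-S models, which blend linear rules through membership grades [3]. When the grades are uncertain, the IT2 model keeps only lower and upper bounds for them [4]. Most design conditions for these models are only sufficient, and much work has gone into closing the gap to necessity. Asymptotically exact relaxations of fuzzy summations are given in [5]. For one controller that measures the whole state, invariant sets lead to asymptotically exact synthesis [6] and [7]. For constant uncertainty and full state measurement, stabilizability by nonlinear dynamic feedback is characterized in [8].

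Model predictive control (MPC) treats uncertainty by min-max optimization, commonly through linear matrix inequalities (LMIs) [9]. Sarbaz, Zamani, Manthouri and Ibeas [10] apply this approach to decentralized control of IT2 T-S large-scale systems. They identify conservatism and online cost as the main obstacles, and regard a non-conservative solution as out of reach for most plants. This raises two questions. Is there an exact condition for their class of systems? Can any terminating design method have bounded conservatism?

Known complexity results do not answer these questions. Several decentralized and output-feedback problems are NP-hard [11]-[13], and obstructions to LMI reformulation are studied in [14]. Undecidability is known for piecewise affine dynamics [15], for closed loops under constrained MPC [16], and for finite-state synthesis with partial information [17] and [18]. These models contain a prescribed nonlinear or discrete mechanism. Closest to the present setting is the undecidability of boundedness for switched linear systems [19], recently transferred to continuous time [20]. That phenomenon is confined to the stability boundary, because the joint spectral radius is continuous and can be computed to any accuracy [21].

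This paper answers both questions for constant membership bounds, arbitrarily time-varying grades, unconstrained inputs and disturbances on all states. The contributions are as follows. (1) A hierarchy of finite-horizon min-max problems is proved exact against all causal decentralized controllers. (2) The optimal rates of rational affine families are proved to be exactly the nonnegative upper semicomputable functions. The form of this statement follows the characterization of subshift entropies in [22], while the construction is different. (3) In a fixed, very large dimension, no algorithm distinguishes rate zero from a prescribed rate of divergence. (4) Neither the required horizon nor the achievable state bound has a computable upper estimate. With a single subsystem the rate is computable, so two subsystems are the minimum for (2) and (3).

Section 2 introduces the model and the min-max problem. Section 3 states the main results, Section 4 gives two examples, and Section 5 concludes. The two longer proofs are in the appendices.

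## 2. Preliminaries

This section recalls the required facts on computability, and then describes the plant, the controllers and the prediction problem.

### 2.1 Useful definitions and lemmas

The maximum norm and its induced matrix norm are written $\|\cdot\|$. The Euclidean norm is written $|\cdot|$.

*Definition 1:* A subset of $X\subseteq\mathbb R^n$ is *effectively open* in $X$ if it is the intersection of $X$ with the union of a list of open balls, with rational centers and radii, that an algorithm enumerates.

*Definition 2:* A function $\varphi:[0,1]^p\to\mathbb R$ is *upper semicomputable* if $\{(a,\lambda):\varphi(a)<\lambda\}$ is effectively open in $[0,1]^p\times\mathbb R$.

Such a function is upper semicontinuous, hence bounded above. For $p=0$ it is a number that is the infimum of a computable sequence of rationals.

*Lemma 1 (Tarski; see [23]):* There is an algorithm that decides every first-order sentence over the reals built from polynomial inequalities with rational coefficients. From a nonempty set defined by such a formula, a point with algebraic coordinates can be computed.

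*Lemma 2 (Minsky [24]):* Every Turing machine with a natural number as input and a stream of symbols as output can be simulated by a finite program on finitely many counters. The input is placed in the first counter. The instructions are "add one", "jump if zero, otherwise subtract one" and "emit a symbol", and each instruction names its successors.

### 2.2 System description

As in [10], the plant $\Sigma$ consists of $N$ subsystems $S_i$, where $S_i$ has $r_i$ rules:

$$x_i(k+1)=\sum_{l=1}^{r_i}w_i^l(k)\big(A_i^lx_i(k)+B_i^lu_i(k)\big)+\sum_{j\ne i}g_{ij}x_j(k)+d_i(k).\tag{1}$$

A sequence of grades is *admissible* if, at every time,

$$\underline w_i^l\le w_i^l(k)\le\overline w_i^l,\qquad\sum_lw_i^l(k)=1.\tag{2}$$

The bounds are constants in $[0,1]$ for which (2) is feasible. In stacked form, (1) reads $x^+=A(w)x+B(w)u+d$.

A plant is *rational* if its matrices and bounds are rational. A *rational affine family* $\Sigma(a)$, $a\in[0,1]^p$, has fixed rational bounds and matrices that are affine in $a$ with rational coefficients.

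A *decentralized controller* is any collection of maps

$$u_i(k)=\pi_{i,k}\big(x_i(0),\dots,x_i(k)\big).\tag{3}$$

No regularity or bound on memory is assumed, and the controllers may signal to one another through the plant. A special case is the memoryless fuzzy controller

$$u_i=\sum_lh_i^l(x_i)K_i^lx_i,\qquad h_i^l\ge0,\quad\sum_lh_i^l=1,\tag{4}$$

whose rules and memberships are chosen by the designer.

*Definition 3:* A number $\lambda>0$ is *attainable* if there are a decentralized controller and a constant $M$ such that

$$\|x(k)\|\le M\lambda^k\qquad(k\ge0)\tag{5}$$

for all admissible grades, all $\|x(0)\|\le1$ and all disturbances with $\|d(k)\|\le\lambda^{k+1}$. The *optimal rate* $\rho(\Sigma)$ is the infimum of the attainable numbers. The plant is *robustly stabilizable* if $1$ is attainable.

*Remark 1:* Robust stabilizability asks only for bounded states under bounded disturbances. It follows from input-to-state stability (ISS). After scaling, it also follows from the existence of a bounded robust positively invariant neighborhood of the origin for some positive disturbance bound. The rate is finite, since $u=0$ attains every $\lambda>\max_w\|A(w)\|$.

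### 2.3 Model predictive control

For an integer $q\ge1$, let $[y]_q$ be obtained by rounding each entry of $y$ toward zero to a multiple of $1/q$ and clipping it to $[-q,q]$. A *table* of horizon $T\ge1$ is a controller

$$u_i(k)=\pi_{i,k}\big([x_i(0)]_q,\dots,[x_i(k)]_q\big),\qquad0\le k<T.\tag{6}$$

It is specified by finitely many real numbers. For rational $\nu>0$, consider the min-max problem

$$J(T,q,\nu)=\inf_{\text{tables}}\ \sup\big\{\|x(T)\|:\ \|x(0)\|\le1,\ \|d(k)\|\le\nu,\ w\text{ admissible}\big\}.\tag{7}$$

The inner supremum is the *value* of the table. The quantizer has finitely many cells, so $J(T,q,\nu)<\lambda^T$ is a first-order formula in $\lambda$ and the plant data. Lemma 1 therefore applies to it.

## 3. Main results

### 3.1 A non-conservative condition for robust stabilization

The main symbols are collected in Table 1.

| notation | definition | notation | definition |
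|---|---|---|---|
| $\rho$ | optimal rate | $\varphi$ | prescribed rate function |
| $T$ | horizon | $a$ | parameter vector |
| $q$ | quantizer resolution | $H$ | length of one round of the constructed plant |
| $\nu$ | disturbance level in (7) | $\delta$ | rescaled membership grade |

Table 1. Notation

*Remark 2:* The first theorem shows that tables lose nothing against the whole class (3). Its main point is that mere boundedness under persistent disturbances forces a strict contraction in finite time.

*Theorem 1:* For every plant (1)-(2), a number $\lambda>0$ is attainable if and only if $J(T,q,\nu)<\lambda^T$ for some $T,q,\nu$. Hence

$$\rho(\Sigma)=\inf_{T,q,\nu}J(T,q,\nu)^{1/T},\tag{8}$$

and $\Sigma$ is robustly stabilizable if and only if $\rho(\Sigma)<1$. For every rational affine family, $a\mapsto\rho(\Sigma(a))$ is upper semicomputable.

**Proof.** See **Appendix A**.

### 3.2 The possible rate functions

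*Remark 3:* The next theorem is the converse. In its plant, a signal $s$ is multiplied by an uncertain factor $\sigma$ and amplified, and the first controller tries to cancel the product. That controller sees $s$, a residual $c$ and the product $\sigma c$. It therefore learns $\sigma$ whenever $c\ne0$. The residual is built so that it stays zero only while the grades spell out a correct computation. The achievable rate is then decided by whether this computation can continue forever.

*Theorem 2:* Let $\varphi:[0,1]^p\to[0,\infty)$ be upper semicomputable, and let $0\le w_-<w_+\le1$ be rational. There are an integer $H\ge1$ and a rational affine family with $N=2$, scalar inputs, $r_1=1$, $r_2=2$ and $w_2^1\in[w_-,w_+]$, in which $a_1,\dots,a_p$ occur only as $p$ entries of $g_{21}$, such that the following hold for every $a\in[0,1]^p$.

(a) For every $\lambda>\varphi(a)$ there are a constant $C$ and a globally Lipschitz controller (4), with two rules for $S_1$ and one for $S_2$, such that

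$$\|x(k)\|\le C\Big(\lambda^k\|x(0)\|+\sum_{j<k}\lambda^{k-1-j}\|d(j)\|\Big)\tag{9}$$

for all initial states, all disturbances and all sequences $w_2^1(k)\in[0,1]$.

(b) For every decentralized controller and every $x(0)$ on the first coordinate axis, there is an admissible sequence of grades for which, with $d=0$,

$$\|x(tH)\|\ge\varphi(a)^{tH}\|x(0)\|\qquad(t\ge1).\tag{10}$$

This remains true if $u_2$ may depend on the history of the whole state.

(c) For $d=0$, the state reaches zero within $3H$ steps in each of three situations: under a fixed centralized linear gain; under a decentralized linear gain, if the grade is constant and known; and without control, if the interconnections are cut.

In particular, $\rho(\Sigma(a))=\varphi(a)$.

**Proof.** See **Appendix B**.

*Theorem 3:* Among plants (1)-(2):

(a) the functions $a\mapsto\rho(\Sigma(a))$ of rational affine families are exactly the nonnegative upper semicomputable functions;

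(b) the optimal rates of rational plants are exactly the nonnegative upper semicomputable numbers;

(c) the sets $\{a:\Sigma(a)\text{ is robustly stabilizable}\}$ of rational affine families are exactly the effectively open subsets of $[0,1]^p$.

*Proof:* Theorems 1 and 2 give (a), and (b) is the case $p=0$. A set in (c) is the section at $\lambda=1$ of an effectively open set, so it is effectively open. Conversely, if $U$ is effectively open, apply Theorem 2 to the function equal to $0$ on $U$ and to $2$ elsewhere. ∎

*Remark 4:* Parts (a) and (b) of Theorem 2 do not depend on the simplifications made in (1)-(2). They hold for arbitrary disturbance matrices $E_i^l$, as used in [10], since (a) allows every disturbance and (b) uses none. They also hold for state-dependent lower and upper memberships, provided that all of $[w_-,w_+]$ remains admissible.

*Remark 5:* In [10] the true grade is a function of the state. For memoryless time-invariant controllers and $\varphi(a)>1$, divergence occurs in that model too. The trajectory constructed for (b) tends to infinity by (B.8), so it visits each point finitely often and its points form a closed discrete set. Assign to each point the grade used at the last visit, and extend this to a smooth function with values in $[w_-,w_+]$. The resulting trajectory is a subsequence of the original one.

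### 3.3 Control algorithm and its limits

Theorem 1 gives the following procedure for a rational plant with known bounds $\|x(0)\|\le R$ and $\|d(k)\|\le\eta$, where $R>0$.

**Algorithm**

**Step 1 (offline):** Enumerate $(T,q,\nu)$ until Lemma 1 confirms $J(T,q,\nu)<1$. Compute a table and a rational $\theta\in(0,1)$ that bounds its value.

**Step 2:** For the block of times $tT\le k<(t+1)T$, set $R_t=\max\{\theta^tR,\eta/\nu\}$.

**Step 3 (online):** During this block, controller $i$ feeds $x_i/R_t$ to its table and applies $R_t$ times the entry found. Then it increases $t$ and returns to Step 2.

Step 1 terminates exactly for the robustly stabilizable plants. By (A.1), $\|x(k)\|$ and $\|u(k)\|$ are then at most $CR_{\lfloor k/T\rfloor}$, with $C$ independent of $R$ and $\eta$. No communication or online optimization is needed, although the tables may be enormous. The next theorem shows that the open-ended search in Step 1 cannot be avoided.

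*Theorem 4:* For every integer $\Lambda_0\ge2$ there is a fixed family as in Theorem 2, with $p=1$ and $\rho(\Sigma(a))\in\{0,\Lambda_0\}$, such that:

(a) no algorithm decides, from a rational $a$, which of the two values is taken;

(b) no computable function of the rational $a$ bounds, on all stabilizable members, the least $T$ for which $J(T,q,\nu)<1$ with some $q,\nu$; the same holds for the infimum of the possible constants $M$ in (5) with $\lambda=1$.

Robust stabilizability of rational plants (1)-(2) is many-one equivalent to the halting problem.

*Proof:* Let $\mathcal K\subset\{1,2,\dots\}$ be the halting set. Put $\varphi=0$ on the union of the intervals $(\tfrac34 2^{-j},\tfrac54 2^{-j})$, $j\in\mathcal K$, and $\varphi=\Lambda_0$ elsewhere. This function is upper semicomputable, and $\varphi(2^{-j})=0$ exactly when $j\in\mathcal K$. Theorem 2 gives (a) and the reduction from the halting problem. Step 1 gives the reverse reduction.

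For (b), use the notation of Appendix B with $b=(2/\Lambda)^H$. By (B.1), $\ell=\ell(a,b)$ is finite exactly when $\varphi(a)=0$. By (B.8), $J(T,q,\nu)<1$ forces $T>H\ell$, and (5) with $\lambda=1$ forces $M\ge2^{H\ell}$. A computable bound on either quantity would thus bound $\ell$ whenever $\ell$ is finite. Running the program of Appendix B past that bound, in exact rational arithmetic, would contradict (a). ∎

*Remark 6:* Consider any terminating test that certifies only stabilizable plants, such as the feasibility of finitely many LMIs computed from the data. It must reject infinitely many members of this family whose optimal rate is zero, since finitely many exceptions could be stored in a list. The conclusion holds for every controller class between (4) and (3). It also holds for every stability notion between exponential ISS and boundedness of the undisturbed trajectories that start near the origin.

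*Remark 7:* Parts (a) and (b) of Theorem 2 also hold for a single output-feedback controller that measures $x_1$ and the first entry of $x_2$. The controller (B.9) reads nothing else, and along the trajectories used for (b) the extra measurement is a delayed entry of $x_1$. Thus Theorem 4(a) also applies to robust output feedback for linear plants with one uncertain time-varying scalar.

The last theorem shows that two subsystems are necessary. It follows from the contractive-set method of [6] and is included for comparison.

*Theorem 5:* For rational plants with $N=1$, $\rho$ can be computed to any prescribed accuracy.

*Proof:* Let $n=\dim x$, fix a rational $\epsilon\in(0,1)$, and put $m=\lceil(1+2/\epsilon)^n\rceil$. Let $Q(\lambda)$ state that there are points $y_1,\dots,y_m$ spanning $\mathbb R^n$ and inputs $v_1,\dots,v_m$ with

$$A(w)y_j+B(w)v_j\in\lambda\operatorname{conv}\{\pm y_1,\dots,\pm y_m\}$$

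for all $j$ and all admissible $w$. If $Q(\lambda)$ holds, interpolation of the inputs multiplies the norm defined by this polytope by at most $\lambda$ per step. Hence $\rho\le\lambda$.

Conversely, let $\lambda$ be attainable. Define $V_0=\|\cdot\|$ and

$$V_{j+1}(x)=\max\Big\{\|x\|,\ \lambda^{-1}\inf_u\max_wV_j\big(A(w)x+B(w)u\big)\Big\}.$$

These are increasing norms, and (5) bounds them by $M\|\cdot\|$. They converge uniformly on the unit sphere, so $V_{j+1}<(1+\epsilon)V_j$ away from the origin for some $j$. The unit sphere of $V_j$ has an $\epsilon$-net of at most $m$ points, whose symmetric convex hull contains the ball of radius $1-\epsilon$. Hence $Q\big(\lambda\frac{1+\epsilon}{1-\epsilon}\big)$ holds.

Therefore $\inf\{\lambda>0:Q(\lambda)\}$ lies between $\rho$ and $\rho\frac{1+\epsilon}{1-\epsilon}$. It is computable by Lemma 1. ∎

## 4. Numerical example

*Example 1:* A plant with 13 states shows the mechanism of Remark 3. Let $w_2^1\in[0.45,0.55]$ and $\delta=20w_2^1-10\in[-1,1]$. The coupling gain $a$ is real, and the disturbances are omitted from the equations.

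Subsystem $S_1$

$$s^+=32(y_9-u_1),\qquad\tilde s^+=y_5,\qquad\tilde c^+=y_7,\qquad\hat c^+=y_8.$$

Subsystem $S_2$

$$(y_1,\dots,y_9)^+=(s,\ as,\ y_1,\ \delta y_1-y_2,\ y_3,\ \delta y_3,\ y_4,\ \delta y_4,\ y_6).$$

Put $c=(\delta(k+1)-a)s(k)$ and $\sigma=\delta(k+2)$. Then

$$(\tilde s,\tilde c,\hat c)(k+4)=(s(k),c,\sigma c),\qquad s(k+5)=32\big(\sigma s(k)-u_1(k+4)\big).$$

If $|a|\le1$, the choice $\delta(k+1)=a$ hides $\sigma$ from the controller. One of $\sigma=\pm1$ then gives $|s(k+5)|\ge32|s(k)|$. Since $u_1=0$ gives $|s(k+5)|\le32|s(k)|$, the optimal rate is $2$.

If $|a|>1$, then $|c|\ge(|a|-1)|s(k)|$. The law for $u_1$ in (B.9), with $D=1$, gives

$$|s(k+5)|\le32\gamma\big(1+(|a|-1)^{-2}\big)|s(k)|.$$

For $a=2$ and $\gamma=2^{-11}$, this is decay at rate $1/2$. Letting $\gamma\to0$ shows that the optimal rate is $0$.

*Remark 8:* The rate jumps from $2$ to $0$ at $|a|=1$. A joint spectral radius cannot behave in this way.

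*Example 2:* Let $\Omega=\sum_{j\in\mathcal K}4^{-j}$. This number is not computable, but it is the limit of a computable increasing sequence of rationals. By Theorem 3(b), some rational plant is robustly stabilizable and has optimal rate $1-\Omega$. By Theorem 3(c), some family is robustly stabilizable exactly for $a\in[0,\Omega)$, so its coupling margin is not computable. Another family fails to be stabilizable exactly on the middle-thirds Cantor set.

## 5. Conclusion

For IT2 T-S large-scale systems with constant membership bounds, time-varying grades, unconstrained inputs and disturbances on every state, finite-horizon min-max design is exact in the limit. The optimal rate of a rational affine family is therefore upper semicomputable, and apart from nonnegativity it obeys no other restriction. Every stabilizable rational plant can eventually be certified, but no terminating method has bounded conservatism. The plants used for the negative results have very large order, and the smallest order at which undecidability occurs remains open.

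**Appendix A.**

*Proof of Theorem 1.*

*Sufficiency.* Take a table of value at most $\theta$. On the block $tT\le k<(t+1)T$, apply it to $x/R_t$ and multiply its inputs by $R_t>0$. The plant is linear and the table has finitely many entries. So there is a constant $C$ with the following property: if $\|x(tT)\|\le R_t$ and $\|d\|\le\nu R_t$ on the block, then

$$\|x((t+1)T)\|\le\theta R_t,\qquad\|x(k)\|,\ \|u(k)\|\le CR_t\ \text{ on the block}.\tag{A.1}$$

If $J(T,q,\nu)<\lambda^T$, take $\theta=\lambda^T$ and $R_t=R_0\lambda^{tT}$, where $R_0=\max\{1,\max(1,\lambda)^T/\nu\}$. Disturbances with $\|d(k)\|\le\lambda^{k+1}$ satisfy the hypothesis on every block. Induction on $t$ gives (5).

*Necessity.* Let $\pi$ attain $\lambda$ with constant $M\ge1$. Put $\bar A=\max_w\|A(w)\|$ and $\beta=1+1/(2M)$. Choose $T$ with $M\beta^{1-T}\le1/2$. Then choose $q$ so large that, for $0\le k<T$,

$$\frac{\bar A+2}{q}<\frac12\Big(\frac\lambda\beta\Big)^{k+1},\qquad M\lambda^{k+1}+\frac{\bar A+1}q\le q.\tag{A.2}$$

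Set $\nu=1/q$, and define a table by

$$z_i(k)=\beta^k[x_i(k)]_q,\qquad\tilde u_i(k)=\pi_{i,k}\big(z_i(0),\dots,z_i(k)\big),\qquad u_i(k)=\beta^{-k}\tilde u_i(k).$$

Consider any trajectory in (7). We show by induction that $\|x(k)\|\le q$, and that $z(0),\dots,z(k)$ is a trajectory under $\pi$, with the same grades, of the kind allowed in Definition 3. This holds at $k=0$ because $\|z(0)\|\le\|x(0)\|\le1$.

Assume it at some $k<T$, and put $y=A(w(k))z(k)+B(w(k))\tilde u(k)$. This is the successor of $z(k)$ under zero disturbance, so $\|y\|\le M\lambda^{k+1}$. The true successor is

$$x(k+1)=\beta^{-k}y+A(w(k))\big(x(k)-[x(k)]_q\big)+d(k).$$

Hence

$$\|x(k+1)\|\le M\beta^{-k}\lambda^{k+1}+\frac{\bar A+1}q\le q.\tag{A.3}$$

No clipping occurs, and therefore

$$\|z(k+1)-y\|\le(\beta-1)\|y\|+\beta^{k+1}\frac{\bar A+2}q\le\lambda^{k+1}.$$

This difference is an allowed disturbance, which completes the induction. At $k=T-1$, (A.3) and (A.2) give

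$$J(T,q,\nu)\le\frac{\lambda^T}2+\frac{\bar A+1}q<\lambda^T.$$

The attainable numbers are thus exactly those greater than the right side of (8). This proves (8) and the criterion $\rho<1$.

*Semicomputability.* For a rational affine family, let $E(T,q,\nu)$ be the set of $(a,\lambda)$ with $\lambda>0$ for which $\Sigma(a)$ has $J(T,q,\nu)<\lambda^T$. The union of these sets is $\{(a,\lambda):\rho(\Sigma(a))<\lambda\}$.

Let $(a,\lambda)\in E(T,q,\nu)$, and take a table of value $\theta<\lambda^T$. Under this table and $\|d\|\le\nu/2$, the states and inputs of $\Sigma(a')$ up to time $T$ are bounded uniformly in $a'$. For $a'$ close to $a$, these trajectories are therefore trajectories of $\Sigma(a)$ with $\|d\|\le\nu$. So $(a,\lambda)$ is in the relative interior of $E(T,q,\nu/2)$.

By Lemma 1, one can enumerate all rational balls whose intersection with $[0,1]^p\times\mathbb R$ lies in some $E(T,q,\nu)$. These balls cover the union, as Definition 2 requires. ∎

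**Appendix B.**

*Proof of Theorem 2.* Fix an integer $\Lambda>\sup\varphi$.

*Step 1: a checking program.* For an integer $H\ge1$, let

$$U_H=\{(a,b)\in[0,1]^{p+1}:\varphi(a)<\Lambda b^{1/H}\}.$$

Consider the open Euclidean balls with dyadic center in $[0,1)^{p+1}$ and dyadic radius in $(0,1)$. List those whose intersection with the cube is mapped by $(a,b)\mapsto(a,\Lambda b^{1/H})$ into one of the balls enumerated for $\varphi$ in Definition 2. By Lemma 1, a single algorithm with input $H$ produces this list. By continuity of the map, the union of the listed balls meets the cube exactly in $U_H$.

Introduce real registers for a center $z\in[0,1]^{p+1}$ and a radius $\varrho$. Any dyadic number in $[0,1)$ can be loaded into a scalar register $y$ by the operations

$$y:=0,\qquad y:=y/2,\qquad y:=(1+y)/2.$$

Add one more operation, *check*. For a given point $(a,b)$, it passes if $|(a,b)-z|^2\ge\varrho^2$, and otherwise it blocks the program.

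Regard these operations as output symbols in Lemma 2. We obtain one finite counter program, with no halting instruction, that on input $H$ loads and checks the listed balls in turn. The order of its instructions does not depend on $(a,b)$. Let $\ell(a,b)\le\infty$ be the number of instructions completed before it is blocked. Then

$$\ell(a,b)<\infty\iff\varphi(a)<\Lambda b^{1/H}.\tag{B.1}$$

*Step 2: a polynomial description with a timer.* Encode a configuration as $v\in[0,1]^m$. Its entries are the scaled instruction number, the counters, the real registers, a timer $\tau$ and the number $b$.

As is usual in simulations by piecewise affine maps (cf. [15]), a counter with value $j$ is stored as $\kappa=2^{-j}$. Adding one is the relation $\kappa'=\kappa/2$. The two branches of the zero test are $\kappa'=\kappa=1$ and $\kappa\le1/2,\ \kappa'=2\kappa$. Let $v^0(b)$ be the initial configuration on input $H$, with zero registers and $\tau=0$.

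Let $Z$ be the set of $(\hat a,\alpha_1,\alpha_2,\hat\sigma,v,v')$ with $\hat a\in[0,1]^p$, $v,v'\in[0,1]^m$ and

$$\alpha_1^2+\alpha_2^2=1,\qquad\hat\sigma^2=b^2,\qquad b'=b,$$

for which at least one of the following holds.

- *Advance:* $\tau'=\tau+\alpha_2^2$, and the remaining entries of $v'$ result from $v$ by one instruction. If that instruction is a check, it passes at $(\hat a,b)$.
- *Restart:* $\tau+\alpha_2^2\ge1$ and $v'=v^0(b)$.

The timer disposes of configurations that are unreachable from the initial one. It replaces the appeal to Hooper's theorem [27] that is customary for this purpose.

The set $Z$ is a finite union of sets $\{f_{i1}\ge0,\dots,f_{im'}\ge0\}$, where the $f_{ij}$ are rational polynomials of degree at most two. Scale them so that $|f_{ij}|\le1$ whenever all arguments lie in $[-1,1]$. With $\zeta=(\hat a,\alpha_1,\alpha_2,\hat\sigma,v,v',y)$ and $y\in\mathbb R^{m'}$, put

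$$F(\zeta)=\prod_i\sum_j\big(f_{ij}-y_j^2\big)^2.$$

Every real zero of $F$ projects into $Z$. Every point of $Z$ lifts to a zero with all entries in $[-1,1]$.

The integer $H$ enters this description only through the constant $2^{-H}$ in $v^0(b)$. Hence $\dim\zeta$ and an upper bound $e$ for $\deg F$ do not depend on $H$. We may therefore fix

$$H=5+e\dim\zeta,\qquad L=\Lambda^H.$$

A *run at $a$* is a sequence $\zeta_1,\zeta_2,\dots$ of real zeros of $F$ with $\hat a_t=a$ and $v_{t+1}=v_t'$. Runs have two properties.

**(P1)** Let $b\in[0,1]$. Suppose that points $(\alpha_1,\alpha_2)$ of the unit circle and values $\hat\sigma\in\{b,-b\}$ are prescribed one transition at a time. Then a run at $a$ from $v^0(b)$, with entries in $[-1,1]$, can follow these values for $\ell(a,b)$ transitions.

Indeed, restart when $\tau+\alpha_2^2\ge1$ and advance otherwise. Before transition $t$, at most $t-1$ instructions have been executed since the last start, so no check fails for $t\le\ell(a,b)$.

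**(P2)** Let $b_0\in(0,1]$ satisfy $\varphi(a)<\Lambda b_0^{1/H}$. There are $\varepsilon>0$ and $T_0$ such that every run at $a$ of length at least $T_0$, with $\alpha_{2,t}=\varepsilon\alpha_{1,t}$ for all $t$, has $|\hat\sigma_t|<b_0$ for all $t$.

To see this, cover the compact segment $\{a\}\times[b_0,1]\subset U_H$ by finitely many listed balls. This gives an integer $n_0$ with $\ell(a,b)<n_0$ for all $b\in[b_0,1]$. Choose $\varepsilon$ so that $\vartheta=\varepsilon^2/(1+\varepsilon^2)<1/n_0$, and put $T_0=\lfloor1/\vartheta\rfloor+1+n_0$.

Along the run, $\alpha_2^2=\vartheta$, and $|\hat\sigma_t|=b$ is constant. Since $\tau\in[0,1]$, one of the first $\lfloor1/\vartheta\rfloor+1$ transitions is a restart. The next $n_0$ transitions have $\tau+\vartheta\le n_0\vartheta<1$, so they are advances. They execute $n_0$ instructions from the initial configuration. Hence $\ell(a,b)\ge n_0$, and so $b<b_0$.

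*Step 3: the residual.* Regard $\omega\in\mathbb R^{H-5}$ as $e$ copies $\zeta^{(1)},\dots,\zeta^{(e)}$ of $\zeta$. Write each monomial of $F$ as a product of at most $e$ variables, and take its $j$-th factor from $\zeta^{(j)}$. The resulting polynomial $\hat F(\omega)$ is multi-affine, that is, affine in each scalar variable. It equals $F(\zeta)$ when all copies equal $\zeta$.

For $\omega^-,\omega\in\mathbb R^{H-5}$, $\sigma^-\in\mathbb R$ and $\xi=(s,s_a,u)\in\mathbb R\times\mathbb R^p\times\mathbb R$, define

$$\Phi(\omega^-,\sigma^-,\omega)\,\xi=\begin{bmatrix}s\,(\zeta^{(j)}-\zeta^{(1)})_{j=2,\dots,e}\\ s\,\hat F(\omega)\\ s\,\hat a-s_a\\ \alpha_1u-\alpha_2s\\ s\,(\hat\sigma-\sigma^-)\\ s\,(v-v'_-)\end{bmatrix}.\tag{B.2}$$

Here $\hat a,\alpha_1,\alpha_2,\hat\sigma,v$ are read from the first copy in $\omega$, and $v'_-$ is the $v'$-part of the first copy in $\omega^-$. The entries of the matrix $\Phi$ are multi-affine polynomials with rational coefficients.

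*Step 4: the plant.* Put

$$\delta=\frac{2w_2^1-w_--w_+}{w_+-w_-}.$$

The admissible grades correspond to $\delta\in[-1,1]$. Fix $D\ge1$ such that $|\delta|\le D$ for all $w_2^1\in[0,1]$.

The states are $x_1=(s,\tilde s,\tilde c,\hat c)$ and $x_2=(\chi_1,\dots,\chi_{2H-2})$. Apart from the disturbance, $S_2$ is

$$\chi_1^+=(s,\ sa),\qquad\chi_2^+=(\chi_1,\ u_2),\qquad\chi_{j+1}^+=(\chi_j,\ \delta\chi_j)\quad(2\le j\le2H-3).\tag{B.3}$$

Until Step 7, take $d=0$. For $k\ge0$ write

$$\xi(k)=\big(s(k),\,s(k)a,\,u_2(k+1)\big),\quad\omega(k)=\big(\delta(k+2),\dots,\delta(k+H-4)\big),\quad\sigma(k)=\delta(k+H-3).$$

By induction on $j\ge2$, the vector $\chi_j(k+j)$ lists the products of the entries of $\xi(k)$ with all multi-affine monomials in $\delta(k+2),\dots,\delta(k+j-1)$. Its first entry is $s(k)$. Consequently there is a constant rational matrix $\Gamma$, independent of $a$, such that $c(k):=\Gamma\chi_{2H-3}(k+H-3)$ satisfies

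$$c(k+H)=\Phi\big(\omega(k),\sigma(k),\omega(k+H)\big)\,\xi(k).\tag{B.4}$$

Let $\psi$ be the entry of $\chi_{H-1}$ for which $\psi(k+H-1)=\sigma(k)s(k)$. It lies in the first half of $\chi_{H-1}$, so its update does not involve $\delta$. Define $S_1$ by

$$s^+=L(\psi-u_1),\qquad\tilde s^+=(\chi_{H-2})_1,\qquad(\tilde c,\hat c)^+=\operatorname{diag}(\Gamma,\Gamma)\,\chi_{2H-2}.\tag{B.5}$$

The grade appears only in the local matrix of $S_2$, and it appears affinely. So (B.3) and (B.5) have the form (1) with $r_1=1$ and $r_2=2$, and $a$ occurs only in $g_{21}$. For all $k\ge0$,

$$(\tilde s,\tilde c,\hat c)(k+H-1)=\big(s(k),\ c(k),\ \sigma(k)c(k)\big),\tag{B.6}$$

$$s(k+H)=L\big(\sigma(k)s(k)-u_1(k+H-1)\big).\tag{B.7}$$

Take $u_2=0$. The centralized gain $u_1=\psi$ gives $s(k)=0$ for $k\ge1$. For constant known $\delta$, the local gain $u_1=\delta\tilde s$ gives $s(k)=0$ for $k\ge H$. In both cases the other states vanish within $2H$ further steps. Without interconnections and inputs, $x_1^+=0$ and $S_2$ empties within $2H$ steps. This proves (c).

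*Step 5: the lower bound.* First we show that, if $c(k)=0$, then $u_1(k+H-1)$ does not depend on $\sigma(k)$ or on later grades.

The states up to time $k+H-3$, and hence $c(k)$, do not depend on these grades. Neither does $x_1(k+H-2)$, since (B.5) contains no $\delta$. Neither does $\psi(k+H-2)$, which is a copy of an entry of $x_2(k+H-3)$. So $s(k+H-1)$ does not depend on them. By (B.6), the other entries of $x_1(k+H-1)$ are $(s(k),0,0)$. The whole history available to the first controller is therefore independent of these grades.

Now fix a controller, a number $b\in[0,1]$, and an initial state in which only $s(0)$ may be nonzero. Round $t$ consists of the times $tH,\dots,(t+1)H-1$. We choose $\omega(tH)$ and $\sigma(tH)$ round by round, and set all other values of $\delta$ to zero.

In round $0$, choose $\omega(0)\in[-1,1]^{H-5}$ with $v'$-part $v^0(b)$. We have $c(0)=0$, because $c(0)$ is a linear image of $\chi_H(0)=0$.

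In round $t$, where $1\le t\le\ell(a,b)$, choose $(\alpha_1,\alpha_2)$ on the unit circle with

$$\alpha_1u_2\big((t-1)H+1\big)=\alpha_2s\big((t-1)H\big),$$

and put $\hat\sigma=\sigma((t-1)H)$. These quantities are already determined. Extend the run by (P1), and let $\omega(tH)$ consist of $e$ copies of the new zero $\zeta_t$. By (B.2) and (B.4), $c(tH)=0$.

In each of these rounds, $u_1(tH+H-1)$ is now determined, independently of $\sigma(tH)$. Since $\max_\pm|\pm bs-u_1|\ge b|s|$, we can choose $\sigma(tH)\in\{b,-b\}$ so that (B.7) gives $|s((t+1)H)|\ge Lb\,|s(tH)|$.

Throughout round $t$, some entry of the state equals $s(tH)$. Therefore

$$\|x(k)\|\ge(Lb)^{\lfloor k/H\rfloor}\|x(0)\|\qquad\text{for }0\le k\le H\ell(a,b).\tag{B.8}$$

All chosen values of $\delta$ lie in $[-1,1]$, and only the causality of $u_2$ was used. For $b=(\varphi(a)/\Lambda)^H$, (B.1) gives $\ell(a,b)=\infty$, and $Lb=\varphi(a)^H$. This proves (b).

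*Step 6: the upper bound without disturbances.* Given $\lambda>\varphi(a)$, choose $b_0\in(0,1]$ and $\lambda_1$ with

$$\varphi(a)<\Lambda b_0^{1/H}<\lambda_1<\lambda.$$

Take $\varepsilon$ and $T_0$ from (P2). Since $Lb_0<\lambda_1^H$, there is $T\ge T_0$ with $LD(Lb_0)^T\le\lambda_1^{H(T+1)}$. For a number $\gamma>0$ to be fixed below, use

$$u_1=\tilde s\,\operatorname{sat}_D\!\left(\frac{\tilde c^{\top}\hat c}{|\tilde c|^2+\gamma(\tilde s^2+|\hat c|^2)}\right),\qquad u_2=\varepsilon\,(\chi_1)_1.\tag{B.9}$$

Here $\operatorname{sat}_D$ clips to $[-D,D]$, and the fraction is taken as zero when its denominator vanishes.

The law for $u_1$ has the form (4), with consequents $\pm D\tilde s$ and memberships $\frac12(1\pm\operatorname{sat}_D(\cdot)/D)$. As a function of $(\tilde s,\tilde c,\hat c)$, it is positively homogeneous of degree one and locally Lipschitz away from the origin. Hence it is globally Lipschitz.

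Take any initial state and any sequence with $|\delta|\le D$. Fix $k\ge0$, and write $s_t,c_t,\omega_t,\sigma_t$ for the values at $k+tH$. By (B.6), the saturation is inactive at the times $k+tH+H-1$. So (B.7) becomes

$$s_{t+1}=L\sigma_t\beta_ts_t,\qquad\beta_t=\frac{\gamma(s_t^2+\sigma_t^2|c_t|^2)}{|c_t|^2+\gamma(s_t^2+\sigma_t^2|c_t|^2)}\in[0,1],\tag{B.10}$$

where $\beta_t=1$ if the denominator vanishes. By (B.4), for $t\ge1$,

$$c_t=s_{t-1}\mathcal R_t,\qquad\mathcal R_t=\Phi(\omega_{t-1},\sigma_{t-1},\omega_t)\,(1,a,\varepsilon).$$

Suppose that $\mathcal R_1=\dots=\mathcal R_T=0$. By (B.2), the first copies in $\omega_1,\dots,\omega_T$ then form a run at $a$ with $\alpha_{2,t}=\varepsilon\alpha_{1,t}$ and $\hat\sigma_t=\sigma_{t-1}$. By (P2), $|\sigma_t|<b_0$ for $0\le t<T$.

The continuous function $\max_{1\le t\le T}|\mathcal R_t|$ is therefore positive on the compact set of all $(\omega_0,\sigma_0,\dots,\sigma_{T-1},\omega_T)$ with entries in $[-D,D]$ and $\max_{t<T}|\sigma_t|\ge b_0$. Let $\mu>0$ be its minimum there. This number depends on neither $\gamma$ nor $k$. There are two cases.

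If $|\sigma_t|<b_0$ for all $t<T$, then (B.10) gives

$$|s_{T+1}|\le LD(Lb_0)^T|s_0|\le\lambda_1^{H(T+1)}|s_0|.$$

Otherwise $|\mathcal R_t|\ge\mu$ for some $t$ with $1\le t\le T$. Since $|s_t|\le LD|s_{t-1}|$, we have $|c_t|\ge\mu|s_t|/(LD)$. If $s_t=0$, then $s_{T+1}=0$. If $s_t\ne0$, then

$$\beta_t\le\gamma\big(s_t^2/|c_t|^2+D^2\big)\le\gamma D^2\big(1+L^2/\mu^2\big).$$

In either event,

$$|s_{T+1}|\le\gamma D^2\big(1+L^2/\mu^2\big)(LD)^{T+1}|s_0|.$$

Fix $\gamma$ so that this last coefficient is at most $\lambda_1^{H(T+1)}$. Then

$$|s(k+H(T+1))|\le\lambda_1^{H(T+1)}|s(k)|\qquad\text{for all }k\ge0.$$

The closed-loop map fixes the origin and has a Lipschitz constant $G$ that is uniform in $\delta$. This bounds the state over any fixed initial interval by a multiple of $\|x(0)\|$. For $k\ge2H$, every entry of $x(k)$ is bounded by a constant times $\max_{0\le j\le2H}|s(k-j)|$. Hence, for some constant $C_1$,

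$$\|x(k)\|\le C_1\lambda_1^k\|x(0)\|.\tag{B.11}$$

*Step 7: disturbances.* Choose an integer $P\ge1$ with $C_1\lambda_1^P\le\lambda^P$. Compare a disturbed trajectory with the undisturbed one that starts from $x(tP)$ and has the same grades. By (B.11) and the Lipschitz bound,

$$\|x((t+1)P)\|\le\lambda^P\|x(tP)\|+\sum_{j=0}^{P-1}G^{P-1-j}\|d(tP+j)\|.$$

Iterating this inequality, and using the Lipschitz bound inside the last block, gives (9). This proves (a).

Finally, (9) shows that every number greater than $\lambda$ is attainable, so $\rho(\Sigma(a))\le\varphi(a)$. Inequality (10) shows that no number below $\varphi(a)$ is attainable. Thus $\rho(\Sigma(a))=\varphi(a)$. ∎

*Note:* The terminal contraction in (7) is taken from contractive MPC [25], and the rescaling in the Algorithm and in Appendix A is the zooming idea of quantized control [26].
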